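# The Optimal Batch Size for Deterministic Robust Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust inference, a learner must recover the label of an input after an adversary has replaced it by one of at most $\alpha$ corrupted versions. With three or more labels, the optimal learner may need coins that the adversary cannot see. A learner without such coins can recover part of its loss by labeling a batch of inputs jointly, even though the adversary also sees and corrupts the batch jointly. We ask how large the batch has to be. We prove that in every game, batches of size $n$ come within $\sqrt{2\ln(2+2n\ln\alpha)/n}$ of the best deterministic accuracy attainable with batches of any size. The bound does not depend on the domain size, the number of labels, or the number of preimages of a corrupted input. A game with three labels gives a matching lower bound: once $\ln\alpha$ exceeds a fixed polynomial in $1/\delta$, the worst-case batch size for error $\delta$ is $\Theta(\delta^{-2}\log\log\alpha)$. For the game in which any two of $k$ labels can be confused, we find a sharp threshold for constant accuracy at batch size $\log_2\ln k$.

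## 1. Introduction

Consider an agency that sorts applications into categories and is required to publish its sorting rule. Applicants can alter some details of their files, and they may coordinate their alterations. The agency cannot protect itself with secret coin tosses, since anyone must be able to reproduce its decisions. It can, however, wait until several applications have arrived and decide them together. How many should it wait for?

We study this question in the robust inference model of Feige, Mansour and Schapire (2018). An input is drawn from a known distribution, an adversary replaces it by one of at most $\alpha$ permitted corruptions, and the learner predicts the original label. Those authors observed that with three labels, randomization can be necessary. Their example extends to $k$ equally likely inputs with distinct labels, where the adversary turns an input into any unordered pair containing it. We call this the *pair game*. A secret coin achieves accuracy $1/2$ in this game, while a deterministic rule achieves only $1/k$.

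Now let a deterministic learner label $n$ independent inputs at once, after the adversary has seen and corrupted all of them. This can help a great deal. In the pair game, large batches achieve accuracy at least $1/4-o(1)$ for every $k$. The natural way to exploit a batch is through its empirical distribution, which reveals something about the attack. But that distribution is reliable only when the batch is about as large as the domain, and the domain is typically exponential in the dimension.

Our main result is that very small batches already do as well. In every game, batches of size

$$O\left(\frac{1}{\delta^2}\log\frac{\log\alpha}{\delta}\right)$$

come within $\delta$ of that game's best deterministic accuracy over all batch sizes (Theorems 5 and 9). No other parameter of the game enters. If the corrupted inputs are $d$-bit strings, then $O(\delta^{-2}\log(d/\delta))$ inputs suffice, whatever corruptions are allowed.

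The proof extracts from an arbitrary batch learner a family of single-input hypotheses, each with a dual certificate for its accuracy. The range of these certificates may grow with the domain, so their sums need not concentrate on a small batch. We overcome this in two steps. A randomly perturbed minimum over exponentially many combinations of certificates has fluctuations that depend only on a temperature parameter. We then show that this temperature can be halved repeatedly, at costs that form a geometric series.

The bound is optimal in $\alpha$ and $\delta$ simultaneously whenever $\ln\alpha\ge \mathrm{poly}(1/\delta)$, already with three labels (Theorems 8 and 9). In the pair game the method also gives the right leading constant. Accuracy tends to zero with batches of size $(1-\epsilon)\log_2\ln k$, and stays bounded away from zero with batches of size $(1+\epsilon)\log_2\ln k$ (Theorem 10).

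These results concern batch size, and we do not claim that the learner is computationally efficient. We also leave open the exact rate when $\alpha$ is fixed and $\delta\to0$.

### Related work

The model was introduced for two labels by Feige et al. (2015). There the optimal learner is deterministic, so batches cannot help. Feige et al. (2018) characterize the optimal randomized multiclass learner by a fractional independent set, and approximate it locally at a cost independent of the domain size. We seek the same independence for a different resource. Related characterizations appear in Dai et al. (2023) and García Trillos et al. (2023).

Gnecco Heredia et al. (2025) study when randomization helps on a single input, and give examples where its advantage approaches $1/2$. Lucas et al. (2023) give practical reasons to prefer deterministic defenses. Ahmadi et al. (2024) derandomize single-input classifiers by fixing several seeds in advance. In transductive robust learning (Montasser et al., 2022) the learner also sees all test inputs, but the difficulty there is an unknown target. Here the game is known.

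In economics, Jackson and Sonnenschein (2007) link many copies of a decision problem by constraining empirical frequencies. Ball and Kattwinkel (2023) give finite-sample guarantees for such mechanisms, with error bounds that grow with the number of types. Deviations that preserve a marginal distribution, which we use in Section 3, are central to Lin and Liu (2024). We know of no published domain-independent bound on the batch size in our problem.

Several tools are borrowed. The conditioning in Lemma 1 follows the converse of Gelfand and Pinsker (1980). The perturbation in Section 4 is the Gumbel trick, used as in the Poisson functional representation of Li and El Gamal (2018). The game in Section 5 is inspired by the graphs of Frankl and Rödl (1987), and its analysis uses an $\epsilon$-net argument (Haussler and Welzl, 1987). The negative half of Theorem 10 is the box argument of Erdős (1964).

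## 2. The inference model

A *game* has finite sets $\mathcal X$ of inputs, $\mathcal Z$ of corrupted inputs and $\mathcal Y$ of labels. It also has a distribution $D$ on $\mathcal X$, a target $f:\mathcal X\to\mathcal Y$, and sets $\rho(x)\subseteq\mathcal Z$ of permitted corruptions, with $1\le|\rho(x)|\le\alpha$. Predicting $y$ on input $x$ earns the gain $g(y,x)=\mathbb 1[y=f(x)]$. The results of Sections 3 and 4 use only that $0\le g\le1$.

For a batch $\mathbf x\in\mathcal X^n$, let $\rho(\mathbf x)=\rho(x_1)\times\dots\times\rho(x_n)$. A *batch hypothesis* is a function $H:\mathcal Z^n\to\mathcal Y^n$. On $\mathbf x$ it guarantees the accuracy

$$a_H(\mathbf x)=\min_{\mathbf z\in\rho(\mathbf x)}\frac1n\sum_{i=1}^n g(H(\mathbf z)_i,x_i).$$

We define

$$\mathrm{acc}_n=\max_H E_{\mathbf x\sim D^n}[a_H(\mathbf x)],\qquad \mathrm{acc}_\infty=\sup_n\mathrm{acc}_n .$$

Coins that the adversary can see do not increase $\mathrm{acc}_n$, since the learner may as well fix their best outcome.

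Let $n(\alpha,\delta)$ be the least $n$ such that $\mathrm{acc}_n\ge \mathrm{acc}_\infty-\delta$ in every game with at most $\alpha$ corruptions per input. These games have arbitrarily large domains, so it is not clear in advance that $n(\alpha,\delta)$ is finite.

## 3. From large batches to single inputs

This section prepares the main argument by extracting single-input objects from a batch learner of any size.

### 3.1. Adversary policy

An *attack* is a distribution $\pi$ on pairs $(x,z)$ with $z\in\rho(x)$, under which $x\sim D$. Its *marginal* is the distribution of $z$. Attacks that share a marginal can be combined against a batch learner.

**Lemma 1** *Let $Q$ be a distribution on $\mathcal Z$. Suppose that for every $h:\mathcal Z\to\mathcal Y$ there is an attack $\pi_h$ with marginal $Q$ and $E_{\pi_h}[g(h(z),x)]\le a$. Let $(\mathbf Z,\mathbf Y)$ be a random element of $\mathcal Z^n\times\mathcal Y^n$ with $\mathbf Z\sim Q^n$. Then there is a jointly distributed $\mathbf X$ such that:*

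1. *$\mathbf X\sim D^n$ and $\mathbf Z\in\rho(\mathbf X)$;*
2. *$E[g(Y_i,X_i)]\le a$ for every $i$;*
3. *given $(\mathbf Z,\mathbf Y,X_1,\dots,X_{i-1})$, the law of $X_i$ is a mixture of the laws $\pi_h(\cdot\mid Z_i)$.*

**Proof sketch.** We replace $Z_1,Z_2,\dots$ by $X_1,X_2,\dots$ one at a time. Given the other current coordinates, $Y_i$ is a randomized function of $Z_i$, and we run the corresponding attack backwards. Each step preserves the independence of the coordinates. Full proofs of all sketched statements are in Appendix A. ■

### 3.2. Certificates

A *certificate* is a triple $(h,\psi,p)$ of a hypothesis $h:\mathcal Z\to\mathcal Y$, a *score* $\psi:\mathcal X\to\mathbb R$ and a *price* $p:\mathcal Z\to\mathbb R$, such that

$$g(h(z),x)\ \ge\ \psi(x)-p(z)\qquad\text{whenever } z\in\rho(x). \tag{1}$$

A *mixture* $\mu$ is a finite family of certificates $(h_j,\psi_j,p_j)_{j\in J}$ with positive weights $\mu_j$ that sum to one. Its value is

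$$\mathrm{val}_\infty(\mu)=E_{x\sim D}\Big[\sum_j\mu_j\psi_j(x)-\max_{z\in\rho(x)}\sum_j\mu_jp_j(z)\Big].$$

Let $V(\infty)=\sup_\mu \mathrm{val}_\infty(\mu)$.

In the pair game, for example, every set $S$ of labels gives a certificate. Take $\psi(x)=\mathbb 1[x\in S]$ and $p(z)=\mathbb 1[z\subseteq S]$, and let $h(z)$ be an element of $z\cap S$ if there is one. A uniformly random $S$ has value $1/2-1/4=1/4$.

**Lemma 2** *In every game, $V(\infty)\ge\mathrm{acc}_\infty$.*

**Proof sketch.** By Lemma 1, for each marginal $Q$ some hypothesis does well against all attacks with that marginal. Linear programming duality supplies its score and price. The minimax theorem then gives one mixture that works for all $Q$. ■

## 4. A learner for small batches

### 4.1. Informal overview

Given a mixture, the learner can compute the total price of each certificate on the corrupted batch. If it also knew the total scores on the original batch, it could choose a good certificate using (1). Replacing those scores by their expectations works when they are bounded. But Lemma 2 gives no bound that is independent of the domain.

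We therefore build a single score for the whole batch. We consider every assignment of certificates to positions, add a random offset to each assignment, and take the minimum. With suitable offsets, this minimum has a Gumbel distribution of a prescribed scale $\lambda$, however large the scores are. The corresponding price has a doubly exponential upper tail. Consequently, the adversary's $\alpha^n$ options are worth only about $\lambda\ln\ln(\alpha^n)$.

The drawback is that the averages in $\mathrm{val}_\infty$ become soft minima at temperature $\lambda$. For a given mixture, these may be close to the averages only when $\lambda$ is enormous. Section 4.4 shows how to lower the temperature by changing the mixture.

### 4.2. The set-up

For a mixture $\mu$ and $\lambda>0$, define

$$\psi^\lambda(x)=-\lambda\ln\sum_j\mu_je^{-\psi_j(x)/\lambda},\qquad p^\lambda(z)=-\lambda\ln\sum_j\mu_je^{-p_j(z)/\lambda},$$

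and

$$\mathrm{val}_\lambda(\mu)=E_{x\sim D}\Big[\psi^\lambda(x)-\max_{z\in\rho(x)}p^\lambda(z)\Big],\qquad V(\lambda)=\sup_\mu\mathrm{val}_\lambda(\mu).$$

Multiplying all weights by a common factor leaves $\mathrm{val}_\lambda$ unchanged. For each fixed mixture, $\mathrm{val}_\lambda(\mu)\to\mathrm{val}_\infty(\mu)$ as $\lambda\to\infty$. Hence

$$\liminf_{\lambda\to\infty}V(\lambda)\ge V(\infty). \tag{2}$$

Throughout, we write $\Lambda=\ln(2+2n\ln\alpha)$.

### 4.3. Learner policy

**Algorithm CHEAPEST:**

1. Parameters: a mixture $\mu$ indexed by $J$, a temperature $\lambda$ and a batch size $n$.
2. For each $c\in J^n$, draw an independent exponential variable $T_c$ of rate $\prod_i\mu_{c_i}$. These numbers are fixed once and made public.
3. Given $\mathbf z$, find the $c$ that minimizes $\lambda\ln T_c+\sum_ip_{c_i}(z_i)$, breaking ties in a fixed order.
4. Output $(h_{c_1}(z_1),\dots,h_{c_n}(z_n))$.

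**Lemma 3** *For some outcome of Step 2, CHEAPEST has expected accuracy at least $\mathrm{val}_\lambda(\mu)-\lambda\Lambda/n$. Hence $\mathrm{acc}_n\ge V(\lambda)-\lambda\Lambda/n$.*

**Proof sketch.** The total gain is at least the minimum perturbed score of $\mathbf x$ less the minimum perturbed price of $\mathbf z$. These minima equal $\sum_i\psi^\lambda(x_i)$ and $\sum_ip^\lambda(z_i)$, each shifted by $\lambda$ times the logarithm of a standard exponential variable. ■

### 4.4. Lowering the temperature

**Lemma 4** *In every game and for every $\lambda>0$, we have $V(\lambda)\ge V(2\lambda)-\frac1{4\lambda}$.*

**Proof sketch.** We splice two independent certificates into one with score $\max\{\psi_1+s,\psi_2-s\}$, and integrate over all real $s$. The identity

$$\int_{-\infty}^\infty e^{-\max\{a+s,\,b-s\}/\lambda}\,ds=2\lambda\, e^{-a/(2\lambda)}e^{-b/(2\lambda)} \tag{3}$$

shows that the new scores behave at temperature $\lambda$ exactly as the old ones did at $2\lambda$. The prices obey the same formula, except for a surcharge when the two shifted prices are within one of each other. That surcharge costs at most $1/(4\lambda)$. ■

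### 4.5. Near optimality

**Theorem 5** *In every game, $\mathrm{acc}_\infty=V(\infty)$, and for every $n\ge1$,*

$$\mathrm{acc}_n\ \ge\ \mathrm{acc}_\infty-\sqrt{\frac{2\ln(2+2n\ln\alpha)}{n}} .$$

**Proof** Applying Lemma 4 at $\lambda,2\lambda,\dots,2^{m-1}\lambda$ gives $V(\lambda)\ge V(2^m\lambda)-1/(2\lambda)$. By (2), $V(\lambda)\ge V(\infty)-1/(2\lambda)$. Lemma 3 with $\lambda=\sqrt{n/(2\Lambda)}$ now yields

$$\mathrm{acc}_n\ge V(\infty)-\frac1{2\lambda}-\frac{\lambda\Lambda}{n}=V(\infty)-\sqrt{2\Lambda/n}.$$

Letting $n\to\infty$ gives $\mathrm{acc}_\infty\ge V(\infty)$. Lemma 2 is the reverse inequality. ■

## 5. A matching lower bound

### 5.1. The set-up

The pair game with three labels can be written with inputs, labels and corrupted inputs in $\mathbb Z_3$, and with $\rho(y)=\{y,y-1\}$. We call it the *triangle game*.

The *tagged game* attaches $d$ bits to each input. An input is a uniformly random $(y,v)\in\mathbb Z_3\times\{0,1\}^d$, and its label is $y$. The adversary either keeps $(y,v)$ or replaces it by $(y-1,\bar v)$, where $\bar v$ is the bitwise complement. It may then erase up to $\epsilon d$ bits of the tag, where $\epsilon=d^{-1/8}$. Thus $\alpha\le2^{d+1}$.

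**Proposition 6** *In the tagged game, $\mathrm{acc}_\infty\ge\frac12-\epsilon$.*

**Proof** For a position $l\le d$ and a bit $\sigma$, let $\psi(y,v)=\mathbb 1[v_l=\sigma]$. For a corrupted input $(t,w)$, let $p(t,w)=\mathbb 1[w_l\text{ is erased}]$. Predict $t$ if $w_l=\sigma$, and $t+1$ otherwise. If $v_l=\sigma$ and bit $l$ is not erased, the prediction is correct under both of the adversary's options. So (1) holds. The uniform mixture over $(l,\sigma)$ has value at least $1/2-\epsilon$, and Theorem 5 applies. ■

### 5.2. Removing the tags

Fix a batch hypothesis $H$ for the tagged game. For $\mathbf y\in\mathbb Z_3^n$, let

$$b(\mathbf y)=E_{\mathbf v}[a_H(\mathbf y,\mathbf v)]-\epsilon ,$$

where the tags $\mathbf v$ are uniform. A vector in $\mathbb Z_3^n$ *serves* $\mathbf y$ if it agrees with $\mathbf y$ in at least a $b(\mathbf y)$ fraction of the coordinates. The *corners* of $\mathbf t\in\mathbb Z_3^n$ are the vectors $\mathbf t+\mathbf c$ with $\mathbf c\in\{0,1\}^n$. They are the preimages of $\mathbf t$ in the triangle game.

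**Lemma 7** *Let $d$ be sufficiently large. For every $\mathbf t\in\mathbb Z_3^n$, some vector $Y(\mathbf t)$ serves all but at most a $2nd^{-1/3}$ fraction of the corners of $\mathbf t$.*

**Proof sketch.** Take any $\lceil d^{1/3}\rceil$ corners. By concentration of measure, we can give each of them tags on which $H$ does well, in such a way that a few erasures make all these batches indistinguishable. One answer of $H$ then serves them all. Sampling the corners at random gives the lemma. ■

### 5.3. Optimality

**Theorem 8** *Let $d$ be sufficiently large, let $n\le d^{1/12}$, and put $\theta=\min\{1,\sqrt{\ln d/(12n)}\}$. In the tagged game,*

$$\mathrm{acc}_n\le\frac12-\frac\theta6+3d^{-1/12}\qquad\text{and}\qquad \mathrm{acc}_\infty-\mathrm{acc}_n\ge\frac{\theta}{12}.$$

**Proof sketch.** We attack the map $\mathbf t\mapsto Y(\mathbf t)$ in the triangle game, using Lemma 1 with attacks of bias $\theta$. This lowers its accuracy to $1/2-\theta/6$. The bias is too small to put much weight on the corners that are not served. ■

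In particular, as $d\to\infty$, batches of size $(\ln d)/12$ achieve only $1/3+o(1)$ in the tagged game. By Theorem 5, batches of size $\omega(\ln d)$ achieve $1/2-o(1)$. Combining the two theorems answers our question.

**Theorem 9** *For all $\alpha\ge3$ and $0<\delta\le1/2$, we have $n(\alpha,\delta)=O\big(\delta^{-2}\ln\frac{\ln\alpha}{\delta}\big)$. For all sufficiently small $\delta$ and all $\alpha$ with $\ln\alpha\ge\delta^{-50}$,*

$$n(\alpha,\delta)=\Theta\left(\frac{\ln\ln\alpha}{\delta^2}\right).$$

*The implied constants are absolute, and the lower bound holds for games with three labels.*

## 6. A sharp threshold

We return to the pair game with $k$ labels, where $\alpha=k-1$. Here CHEAPEST, run at a low temperature, reaches constant accuracy with an asymptotically smallest possible batch.

**Theorem 10** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following hold in the pair game as $k\to\infty$.*

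1. *If $n\le(1-\epsilon)\log_2\ln k$, then $\mathrm{acc}_n\to0$.*
2. *If $n\ge(1+\epsilon)\log_2\ln k$, then $\mathrm{acc}_n\ge c_\epsilon-o(1)$.*

**Proof sketch.** The batches on which $H$ guarantees a correct label cannot contain a product of $n$ pairs. This bounds their density by $(n/k)^{2^{-n}}$. In the other direction, certificates whose set $S$ contains almost all labels have value close to $\lambda\ln2$ at a low temperature. This exceeds the cost in Lemma 3 once $n\ln 2$ is slightly larger than $\ln\ln k$. ■

## Appendix A. Missing proofs

**Proof of Lemma 1.** We define $X_1,\dots,X_n$ in order. We maintain that before step $i$,

$$(X_1,\dots,X_{i-1},Z_i,\dots,Z_n)\sim D^{i-1}\times Q^{n-i+1}.$$

Let $U=(X_1,\dots,X_{i-1},Z_{i+1},\dots,Z_n)$. By the invariant, $Z_i$ has law $Q$ given $U$. Put

$$\kappa_u(y\mid z)=\Pr[Y_i=y\mid U=u,\ Z_i=z],$$

choosing an arbitrary distribution if the condition has probability zero.

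Using fresh randomness, draw a function $h:\mathcal Z\to\mathcal Y$ as follows. Set $h(Z_i)=Y_i$, and draw $h(z)\sim\kappa_U(\cdot\mid z)$ independently for every $z\ne Z_i$. For every $z$ and every function $h_0$,

$$\Pr[Z_i=z,\ h=h_0\mid U=u]=Q(z)\prod_{z'\in\mathcal Z}\kappa_u(h_0(z')\mid z').$$

Hence $Z_i$ still has law $Q$ given $(U,h)$.

Now draw $X_i\sim\pi_h(\cdot\mid Z_i)$, again with fresh randomness. This gives property 3. Given $(U,h)$, the pair $(X_i,Z_i)$ has law $\pi_h$. It follows that $Z_i\in\rho(X_i)$, and property 2 holds because $Y_i=h(Z_i)$. It also follows that $X_i$ has law $D$ given $U$, which restores the invariant. After step $n$ we have $\mathbf X\sim D^n$. ■

**Proof of Lemma 2.** Fix $n$ and an optimal batch hypothesis $H$. Let $\mathcal Q$ be the set of marginals of attacks, which is compact and convex.

Fix $Q\in\mathcal Q$. We claim that some $h:\mathcal Z\to\mathcal Y$ has expected gain at least $\mathrm{acc}_n$ against every attack with marginal $Q$. Otherwise, since there are finitely many $h$, Lemma 1 applies with some $a<\mathrm{acc}_n$ and with $\mathbf Y=H(\mathbf Z)$. It gives $E[a_H(\mathbf X)]\le a$ for $\mathbf X\sim D^n$, a contradiction.

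Minimizing the gain of this $h$ over attacks with marginal $Q$ is a feasible transportation problem. Its dual maximizes $E_D[\psi]-E_Q[p]$ subject to (1). So for every $Q\in\mathcal Q$, some certificate satisfies $E_D[\psi]-E_Q[p]\ge\mathrm{acc}_n$.

Let $\eta>0$. By compactness, there is a finite family of certificates such that every $Q\in\mathcal Q$ satisfies $E_D[\psi_j]-E_Q[p_j]>\mathrm{acc}_n-\eta$ for some member $j$. By the minimax theorem, some mixture $\mu$ of them satisfies

$$\sum_j\mu_j\big(E_D[\psi_j]-E_Q[p_j]\big)\ge\mathrm{acc}_n-\eta\qquad\text{for all }Q\in\mathcal Q.$$

Apply this to the marginal of the attack that sends each $x$ to a $z\in\rho(x)$ maximizing $\sum_j\mu_jp_j(z)$. The left side becomes $\mathrm{val}_\infty(\mu)$. Since $n$ and $\eta$ were arbitrary, the lemma follows. ■

**Proof of Lemma 3.** Define

$$\Psi(\mathbf x)=\min_{c}\Big[\lambda\ln T_c+\sum_i\psi_{c_i}(x_i)\Big],\qquad P(\mathbf z)=\min_c\Big[\lambda\ln T_c+\sum_ip_{c_i}(z_i)\Big].$$

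Let $\mathbf z\in\rho(\mathbf x)$, and let $c$ be the algorithm's choice on $\mathbf z$. By (1), the total gain is at least

$$\sum_i\big(\psi_{c_i}(x_i)-p_{c_i}(z_i)\big)=\lambda\ln T_c+\sum_i\psi_{c_i}(x_i)-P(\mathbf z)\ \ge\ \Psi(\mathbf x)-P(\mathbf z).$$

For fixed $\mathbf x$, the variable $e^{\Psi(\mathbf x)/\lambda}$ is a minimum of independent exponential variables. It is therefore exponential, with rate

$$\sum_{c\in J^n}\prod_i\mu_{c_i}e^{-\psi_{c_i}(x_i)/\lambda}=\exp\Big(-\frac1\lambda\sum_i\psi^\lambda(x_i)\Big).$$

The same reasoning applies to $P$. Thus

$$\Psi(\mathbf x)=\sum_i\psi^\lambda(x_i)+\lambda\ln\xi_{\mathbf x},\qquad P(\mathbf z)=\sum_ip^\lambda(z_i)+\lambda\ln\zeta_{\mathbf z},$$

where each $\xi_{\mathbf x}$ and each $\zeta_{\mathbf z}$ is exponential with rate one. We need no independence among these variables.

The expectation of $\ln\xi_{\mathbf x}$ is minus Euler's constant, which is greater than $-\ln2$. By a union bound,

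$$E\Big[\max_{\mathbf z\in\rho(\mathbf x)}\zeta_{\mathbf z}\Big]\le\int_0^\infty\min\{1,\alpha^ne^{-t}\}\,dt=1+n\ln\alpha .$$

Jensen's inequality gives $E[\max_{\mathbf z}\ln\zeta_{\mathbf z}]\le\ln(1+n\ln\alpha)$. So for every $\mathbf x$, the algorithm's hypothesis $H$ satisfies

$$E_T[n\,a_H(\mathbf x)]\ge\sum_i\Big(\psi^\lambda(x_i)-\max_{z\in\rho(x_i)}p^\lambda(z)\Big)-\lambda\Lambda .$$

Average over $\mathbf x\sim D^n$, and fix an outcome of $(T_c)$ that is at least as good as the mean. ■

**Proof of Lemma 4.** Let $\mu$ be a mixture. For $j,j'\in J$ and $s\in\mathbb R$, we define a new certificate. Write $A=p_j(z)+s$ and $B=p_{j'}(z)-s$, and let

$$\psi(x)=\max\{\psi_j(x)+s,\ \psi_{j'}(x)-s\},\qquad p(z)=\max\{A,\ B,\ 1+\min\{A,B\}\}.$$

Let $h(z)=h_j(z)$ if $A\ge B$, and $h(z)=h_{j'}(z)$ otherwise.

To check (1), let $z\in\rho(x)$ and suppose $A\ge B$; the other case is symmetric. Then

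$$\psi_j(x)+s\le A+g(h(z),x)\qquad\text{and}\qquad\psi_{j'}(x)-s\le B+1 .$$

Both right sides are at most $p(z)+g(h(z),x)$, as required.

Give this certificate the weight $\mu_j\mu_{j'}\,ds/(2\lambda)$. Identity (3) holds because $\max\{a+s,b-s\}=\frac{a+b}2+|s+\frac{a-b}2|$. By that identity, the weighted integral of $e^{-\psi(x)/\lambda}$ is

$$\Big(\sum_j\mu_je^{-\psi_j(x)/(2\lambda)}\Big)^2=e^{-\psi^{2\lambda}(x)/\lambda},$$

where $\psi^{2\lambda}$ refers to the original mixture.

For the price, put $t=(A-B)/2$, so that $dt=ds$ and

$$p(z)=\tfrac12\big(p_j(z)+p_{j'}(z)\big)+\max\{|t|,1-|t|\}.$$

With $r=1/(2\lambda)$, direct integration gives

$$\frac1{2\lambda}\int_{-\infty}^\infty e^{-\max\{|t|,1-|t|\}/\lambda}\,dt=2e^{-r}-e^{-2r}.$$

The function $-\ln(2e^{-r}-e^{-2r})$ vanishes at $r=0$, and its derivative is $2(1-e^{-r})/(2-e^{-r})\le2r$. Hence $2e^{-r}-e^{-2r}\ge e^{-r^2}$. The weighted integral of $e^{-p(z)/\lambda}$ is therefore at least $e^{-p^{2\lambda}(z)/\lambda-r^2}$.

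At temperature $\lambda$, the new family thus has soft score $\psi^{2\lambda}(x)$ and soft price at most $p^{2\lambda}(z)+\lambda r^2$. Its value is at least $\mathrm{val}_{2\lambda}(\mu)-1/(4\lambda)$.

It remains to make the family finite. Its value is a continuous function of finitely many positive integrals, whose integrands are continuous and integrable in $s$. Finite Riemann sums approximate all of these integrals at once, and normalizing the weights does not change the value. So $V(\lambda)\ge\mathrm{val}_{2\lambda}(\mu)-1/(4\lambda)$. Taking the supremum over $\mu$ completes the proof. ■

**Proof of Lemma 7.** View the tags of a batch as an $n\times d$ binary matrix, and measure the distance between two matrices by the number of columns in which they differ. Let

$$G_{\mathbf y}=\{\mathbf v: a_H(\mathbf y,\mathbf v)\ge b(\mathbf y)\}.$$

This set has density at least $\epsilon$. Indeed, if $b(\mathbf y)\le0$ it contains every matrix. Otherwise $b(\mathbf y)+\epsilon=E_{\mathbf v}[a_H]\le b(\mathbf y)+\Pr[G_{\mathbf y}]$.

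Let $\Delta$ be the distance from a uniform matrix to $G_{\mathbf y}$. It is a function of $d$ independent columns, and changing one column changes it by at most one. McDiarmid's inequality (1989) states that for such a function, each of the events $\Delta\ge E[\Delta]+\tau$ and $\Delta\le E[\Delta]-\tau$ has probability at most $e^{-2\tau^2/d}$. Since $\Pr[\Delta=0]\ge d^{-1/8}$, the second bound gives $E[\Delta]\le\frac14\sqrt{d\ln d}$. The first then gives

$$\Pr\big[\Delta>\sqrt{d\ln d}\big]\le1/d. \tag{4}$$

Let $M=\lceil d^{1/3}\rceil$. We claim that any $M$ corners $\mathbf y^j=\mathbf t+\mathbf c^j$ are served by a common vector.

Draw a uniform matrix $\mathbf u$, and obtain $\mathbf u^j$ from it by complementing the rows $i$ with $c^j_i=1$. Each $\mathbf u^j$ is uniform. By (4) and $M<d$, we can fix $\mathbf u$ so that every $\mathbf u^j$ is within distance $\sqrt{d\ln d}$ of some $\mathbf v^j\in G_{\mathbf y^j}$.

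Obtain $\mathbf w$ from $\mathbf u$ by erasing every column in which some $\mathbf v^j$ differs from $\mathbf u^j$. For large $d$, this erases at most $M\sqrt{d\ln d}\le\epsilon d$ columns. Then $(\mathbf t,\mathbf w)$ is a permitted corruption of every $(\mathbf y^j,\mathbf v^j)$. Specifically, the adversary keeps the inputs with $c^j_i=0$, shifts and complements the others, and erases these columns. By the definition of $G_{\mathbf y^j}$, the vector $H(\mathbf t,\mathbf w)$ serves every $\mathbf y^j$. This proves the claim.

Now suppose that each of the $3^n$ vectors fails to serve more than a $2nd^{-1/3}$ fraction of the corners. Draw $M$ corners independently and uniformly. The probability that some vector serves all of them is at most $3^ne^{-2n}<1$, which contradicts the claim. ■

**Proof of Theorem 8.** In the triangle game, consider the two attacks that map $y$ to $t=y$ with probability $(1\pm\theta)/2$, and to $t=y-1$ otherwise. Both have uniform marginal. Under either one, the two preimages of $t$ have conditional probabilities $(1\pm\theta)/2$.

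For $h:\mathbb Z_3\to\mathbb Z_3$, let $r_0$ and $r_1$ be the fractions of $t$ with $h(t)=t$ and with $h(t)=t+1$. They are multiples of $1/3$ with sum at most one, so $\min\{r_0,r_1\}\le1/3$. One of the two attacks therefore holds the accuracy of $h$ to

$$(1-\theta)\frac{r_0+r_1}2+\theta\min\{r_0,r_1\}\le\frac12-\frac\theta6 .$$

Let $H$ be optimal for the tagged game, and take $Y(\cdot)$ from Lemma 7. Apply Lemma 1 in the triangle game to $(\mathbf T,Y(\mathbf T))$, with $\mathbf T$ uniform in $\mathbb Z_3^n$. We obtain a corner $\mathbf X$ of $\mathbf T$ that is uniform in $\mathbb Z_3^n$. Its expected fraction of agreement with $Y(\mathbf T)$ is at most $1/2-\theta/6$.

Condition on $\mathbf T$, and let $L$ be the density of $\mathbf X$ relative to the uniform distribution on the corners. By property 3 of Lemma 1, each coordinate takes its two values with probabilities between $(1-\theta)/2$ and $(1+\theta)/2$, given the earlier coordinates. Averaging over the coordinates from last to first gives

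$$E_{\mathrm{unif}}[L^2]\le(1+\theta^2)^n\le d^{1/12}.$$

By Cauchy–Schwarz and Lemma 7, the probability that $Y(\mathbf T)$ does not serve $\mathbf X$ is at most

$$\sqrt{d^{1/12}\cdot2nd^{-1/3}}\le\sqrt2\,d^{-1/12}.$$

When $\mathbf X$ is served, $b(\mathbf X)$ is at most the fraction of agreement, and in any case $b(\mathbf X)\le1$. Since $\mathbf X$ is uniform,

$$\mathrm{acc}_n-\epsilon=E[b(\mathbf X)]\le\frac12-\frac\theta6+\sqrt2\,d^{-1/12}.$$

This proves the first inequality. Together with Proposition 6, it gives $\mathrm{acc}_\infty-\mathrm{acc}_n\ge\theta/6-4d^{-1/12}$. For large $d$ we have $\theta\ge d^{-1/24}$, so the right side is at least $\theta/12$. ■

**Proof of Theorem 9.** Let $\ell=\ln\frac{\ln\alpha}{\delta}\ge\ln2$ and $n=\lceil C\ell/\delta^2\rceil$, where $C\ge1$. Then

$$\Lambda\le\ln(4n\ln\alpha)\le\ln(8C)+3\ell .$$

For a large absolute constant $C$, this implies $2\Lambda/n\le\delta^2$, and Theorem 5 gives the upper bound. If $\ln\alpha\ge\delta^{-50}$, then $\ell=O(\ln\ln\alpha)$.

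For the lower bound, take the tagged game with $d=\lfloor\log_2\alpha\rfloor-1$. For small $\delta$ we have $d\ge\ln\alpha\ge\delta^{-50}$. Suppose that $n<\ln d/(1728\,\delta^2)$. Then $n\le d^{1/25}\ln d\le d^{1/12}$ and $\theta>12\delta$. Theorem 8 gives $\mathrm{acc}_\infty-\mathrm{acc}_n>\delta$. ■

**Proof of Theorem 10.** For the first part, fix $H$. Let $G\subseteq\{1,\dots,k\}^n$ be the set of batches with $a_H(\mathbf x)>0$, and let $\eta$ be its density. The accuracy of $H$ is at most $\eta$.

Draw independent uniform batches $\mathbf x^0$ and $\mathbf x^1$. Applying Cauchy–Schwarz once in each coordinate shows that

$$\Pr\Big[\prod_i\{x_i^0,x_i^1\}\subseteq G\Big]\ge\eta^{2^n}.$$

If $x_i^0\ne x_i^1$ for every $i$, this product is the set of preimages of one corrupted batch $\mathbf z$. One of its points disagrees with $H(\mathbf z)$ in every coordinate, and so lies outside $G$. The probability above is therefore at most $n/k$. Hence $\mathrm{acc}_n\le(n/k)^{2^{-n}}$, which tends to zero when $2^n\le(\ln k)^{1-\epsilon}$.

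For the second part, choose $u\in(0,1)$, depending only on $\epsilon$, so small that

$$\gamma:=\ln\frac{2-u}{1+u}-\frac{\ln2}{1+\epsilon}>0 .$$

Use the certificates of Section 3.2, leaving each label out of $S$ independently with probability $u$. Choose $\lambda$ so that $e^{-1/\lambda}=u^2$. For every $x$ and $z$,

$$E_S\big[e^{-\psi(x)/\lambda}\big]\le u+u^2,\qquad E_S\big[e^{-p(z)/\lambda}\big]\ge\Pr[z\not\subseteq S]=2u-u^2 .$$

Thus $V(\lambda)\ge\lambda\ln\frac{2-u}{1+u}$. If $n\ge(1+\epsilon)\log_2\ln k$, then

$$\frac\Lambda n\le\frac{\ln(4n)+\ln\ln k}{n}\le\frac{\ln2}{1+\epsilon}+o(1).$$

Lemma 3 gives $\mathrm{acc}_n\ge\lambda\gamma-o(1)$, so we may take $c_\epsilon=\lambda\gamma$. ■
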